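# Fixed Points of Fourier Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier stabilization makes a neuron with binary inputs more robust by recomputing its weights from its Chow parameters. We ask what happens when it is repeated: which neurons are left unchanged, and how long does it take to reach one? In the $\ell_1$-metric, one round suffices and the fixed points are binarized. We show that the $\ell_2$-metric behaves in the opposite way. Of the $2^{(1+o(1))n^2}$ neurons on $n$ inputs, at least $(\pi/2)^{n^2-O(n\log n)}$ are *stable*, meaning that their own Chow parameters realize them. Every neuron of total integer weight $W$ is a restriction of a stable neuron with $2\log_2W+O(1)$ more inputs, and recognizing stable neurons is coNP-hard. Repeated stabilization always terminates, but takes $2^{\Theta(n)}$ rounds in the worst case.

## 1 Introduction

A neuron with inputs in $\{\pm1\}^n$ is harder to attack when its inputs lie, on average, far from its decision boundary. To increase this distance, Raviv, Kelley, Guo and Vorobeychik (2021) introduced *Fourier stabilization*. In the $\ell_p$-metric, it gives a neuron $h$ new weights proportional to $\operatorname{sign}(\hat h_i)|\hat h_i|^{p-1}$, where the $\hat h_i$ are the degree-one Fourier coefficients, or *Chow parameters*, of $h$.

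The new neuron has Chow parameters of its own, so it can be stabilized again. For $p=1$ a second round does nothing, and all weights lie in $\{0,\pm1\}$. For $p=2$ and Gaussian inputs, Raviv et al. point out that even the first round does nothing. The case of $p=2$ and binary inputs is less clear. One might expect repetition to drive each neuron quickly to one of a few simple functions, such as majorities. We show that the fixed points are neither few nor simple, and that convergence need not be quick.

These fixed points have appeared under other names. Using Chow parameters as approximate weights is an old idea in threshold logic (Kaplan & Winder, 1965). In voting theory, the fixed points are weighted majority games in which Banzhaf power is proportional to weight. Houy & Zwicker (2014) characterize this proportionality geometrically, and Kaniovski & Kurz (2015) note that it can fail with four voters. The closest work is that of Arnell et al. (2020), who consider the same iteration and derive an equation for fixed points of the form $(a,b,\ldots,b)$. Weinberger & Shayevitz (2018) include these neurons among their *strongly spectral threshold* functions, which they show to be their own optimal predictors under heavy noise. Families with boundedly many distinct weights contain only $2^{O(n)}$ neurons, and we know of no earlier estimate of the number of fixed points or of the number of rounds.

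The iteration is also the $L_1$ principal component iteration of Kwak (2008), and Lloyd's 2-means algorithm, applied to the whole cube. Exponential lower bounds for Lloyd's algorithm, such as that of Vattani (2011), rely on designing the point set. Here the point set is fixed, and only the initial weights can be chosen.

**Our contribution.** Section 2 defines stability, proves termination, and analyzes the comparison function that underlies both of our constructions. In Section 3 we show that a few extra inputs can make the Chow parameters of arbitrary integer weights *exactly* proportional to those weights. Hence every neuron extends to a stable one (Theorem 1), and stability is coNP-hard to recognize (Corollary 1). With random fractional weights, the same construction gives more than $2^{0.65n^2}$ stable neurons for large $n$ (Theorem 2). In Section 4 we give an explicit neuron that keeps changing for $\Omega(2^{n/8}/\sqrt n)$ rounds (Theorem 3). Section 5 lists what remains open.

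## 2 Preliminaries

Expectations are over uniform binary inputs unless stated otherwise. A *half-integer* is an element of $\mathbb Z+\frac12$. If $t$ is not a half-integer, $[t]$ denotes the integer nearest to $t$. We set $\operatorname{sign}(0)=1$.

For $\mathbf w\in\mathbb R^n$ let $h_{\mathbf w}(\mathbf x)=\operatorname{sign}(\mathbf w\cdot\mathbf x)$. Neurons have zero bias unless a bias is displayed. The *margin* of $\mathbf w$ is $\min_{\mathbf x}|\mathbf w\cdot\mathbf x|$. We repeatedly use the fact that if $\|\mathbf w'-\mathbf w\|_1$ is less than the margin of $\mathbf w$, then $h_{\mathbf w'}=h_{\mathbf w}$ and $\mathbf w'$ has positive margin.

### 2.1 Definition of Stability

The *Chow vector* of $h$ is $\hat{\mathbf h}=\mathbb E[h(\mathbf x)\mathbf x]$. Up to scaling of the weights, the $\ell_2$-stabilization of $h$ is
$$Th(\mathbf x)=\operatorname{sign}(\hat{\mathbf h}\cdot\mathbf x).$$
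We call $h$ **stable** if $h(\mathbf x)\,(\hat{\mathbf h}\cdot\mathbf x)>0$ for all $\mathbf x$, that is, if $Th=h$ with no ties. The $\ell_2$-robustness of a unit vector $\mathbf w$ is $R(\mathbf w)=\mathbb E|\mathbf w\cdot\mathbf x|$. The next lemma is the standard ascent argument for iterations of this type (cf. Kwak, 2008).

**Lemma 1.**

A. *The map $h\mapsto\hat{\mathbf h}/\|\hat{\mathbf h}\|_2$ is a bijection from the stable neurons to the local maximizers of $R$ on the unit sphere.*

B. *For every neuron $h$, the sequence $T^th$ is constant for $t\ge4^n$.*

*Proof.* A. If $h$ is stable, then $R(\mathbf v)=\hat{\mathbf h}\cdot\mathbf v$ for unit vectors $\mathbf v$ near $\hat{\mathbf h}/\|\hat{\mathbf h}\|_2$. This point is therefore a local maximizer, and it determines $h$.

Conversely, let $\mathbf w$ be a local maximizer, and let $f$ be any $\pm1$-valued function that agrees with $h_{\mathbf w}$ wherever $\mathbf w\cdot\mathbf x\neq0$. Then $R(\mathbf v)\ge\hat{\mathbf f}\cdot\mathbf v$, with equality at $\mathbf w$. So $\mathbf w$ locally maximizes $\hat{\mathbf f}\cdot\mathbf v$ on the sphere, which forces $\hat{\mathbf f}=R(\mathbf w)\mathbf w$ for every such $f$. Changing $f$ at one point changes $\hat{\mathbf f}$, so there are no ties, and $h_{\mathbf w}$ is stable.

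B. Let $\mathbf c_t$ be the Chow vector of $T^th$. Then $\mathbf c_{t+1}\cdot\mathbf c_t=\mathbb E|\mathbf c_t\cdot\mathbf x|\ge\|\mathbf c_t\|_2^2$, and hence
$$\|\mathbf c_{t+1}\|_2^2-\|\mathbf c_t\|_2^2\ge\|\mathbf c_{t+1}-\mathbf c_t\|_2^2.$$
Chow vectors lie in $2^{1-n}\mathbb Z^n$ and have norm at most $1$. Thus $\mathbf c_{t+1}=\mathbf c_t$ for some $t\le4^{n-1}$, and the sequence is constant from $T^{t+1}h$ on. ∎

### 2.2 The Ladder

For $K=2^k$ with $k\ge1$, the *ladder of size $K$* is the weight vector
$$\mathbf d=\tfrac12\,(1;\ 1,2,4,\ldots,K/2;\ 1,2,4,\ldots,K/2)\in\mathbb R^{2k+1}.$$
Up to signs, these are the usual weights for comparing two $k$-bit numbers, with one more input $x_*$ to break ties. Write
$$D=\mathbf d\cdot\mathbf x=x_*/2+U+U',$$
where $U$ and $U'$ are independent and uniform on the $K$ half-integers in $(-K/2,K/2)$. The values of $D$ are exactly the half-integers in $(-K,K)$. For an integer $s$ and a ladder input $x_j$, define
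$$\phi(s)=\tfrac K2\,\mathbb E\operatorname{sign}(s+D),\qquad \phi_j(s)=\tfrac K2\,\mathbb E[x_j\operatorname{sign}(s+D)].$$
The function $\phi$ is odd, and each $\phi_j$ is even. Let $\tau_*(\xi)=\frac12$, and for the other inputs let $\tau_j(\xi)=\operatorname{dist}(\xi,4d_j\mathbb Z)$.

**Lemma 2.** *For integers $0\le s\le K$,*
$$\phi(s)=s-\frac{s^2}{2K},\qquad \phi_j(s)=d_j-\frac1K\int_0^s\tau_j(\xi)\,d\xi.\tag{1}$$
*Consequently, the following hold for integers $s$.*

A. *If $|s|\le K$, then $|\phi(s)-s|$ and $|\phi_j(s)-d_j|$ are at most $s^2/(2K)$, and $\Pr(|D|>K-|s|)=s^2/K^2$.*

B. *If $|s|\le K/2$, then*
$$\begin{aligned}
\phi(K/2+s)-\phi(K/2-s)&=s,\\
\phi(K/2+s)+\phi(K/2-s)&=3K/4-s^2/K,\\
\phi_j(K/2+s)+\phi_j(K/2-s)&=d_j.
\end{aligned}$$

*Proof.* The quantity $t=s+x_*/2+U$ is an integer, and $t\ge-K/2$. Averaging over $U'$ gives
$$\tfrac K2\,\mathbb E_{U'}\operatorname{sign}(t+U')=t-(t-K/2)_+.$$
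The term $t$ contributes $s$ to $\phi$. It contributes $d_j$ to $\phi_j$ when $x_j$ is $x_*$ or an input of $U$.

For the other term, write $U=(K-1)/2-r$, with $r$ uniform on $\{0,\ldots,K-1\}$. Then $(t-K/2)_+$ equals $(s-r)_+$ if $x_*=1$, and $(s-r-1)_+$ otherwise. Its product with $x_*$ has mean $s/(2K)$, which gives $\phi_*$. Its average over $x_*$ is $\int_r^{r+1}(s-\xi)_+\,d\xi$, which has mean $s^2/(2K)$ and gives $\phi$.

An input $x_j$ of $U$ with weight $2^{i-1}$ equals $(-1)^{\lfloor r/2^i\rfloor}$, which is the slope of $\tau_j$ on $(r,r+1)$. Therefore
$$\mathbb E[x_j(t-K/2)_+]=\frac1K\int_0^s(s-\xi)\tau_j'(\xi)\,d\xi=\frac1K\int_0^s\tau_j(\xi)\,d\xi.$$
The inputs of $U'$ are symmetric to those of $U$, so (1) holds.

Part A follows from (1), the bound $\tau_j(\xi)\le\xi$ for $j\neq*$, and the identity $\Pr(|D|<s)=2\phi(s)/K$ for $s\ge0$. The first two identities of B follow by substitution. For the third, note that $\tau_j(K-\xi)=\tau_j(\xi)$, so the two integrals add up to $\int_0^K\tau_j=Kd_j$. ∎

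## 3 Constructing Stable Neurons

Lemma 2B shows that a ladder shifted randomly by $\pm K/2$ responds exactly linearly to a further shift $s$. At the same time, its own Chow parameters remain proportional to its weights. The difficulty is to produce the shift $\pm K/2$ from inputs whose weights are also preserved by stabilization. Five inputs suffice.

### 3.1 A Neuron with a Linear Response

Let
$$\boldsymbol\alpha=(5,3,3,1,1),\qquad \mathbf g^*=(1,-1,-1,1,1),$$
$$\mathbf a=K\left(2\boldsymbol\alpha-\tfrac3{10}\mathbf g^*\right)=\tfrac K{10}(97,63,63,17,17).$$
The neuron $h_{\boldsymbol\alpha}$ is one of the small self-predicting examples of Weinberger & Shayevitz (2018, Example 3.7). Counting pivotal assignments shows that its Chow vector is $\boldsymbol\alpha/8$.

**Lemma 3.** *Let $\mathbf v$ be a real vector with $\|\mathbf v\|_1\le K/2$, and suppose that $V=\mathbf v\cdot\mathbf y$ is always at distance at least $\gamma>0$ from the half-integers. Let $S=[V]$, and let $h$ be the neuron on inputs $(\mathbf g,\mathbf x,\mathbf y)$ with weights $\mathbf w=(\mathbf a,\mathbf d,\mathbf v)$. Then $\mathbf w$ has margin at least $\gamma$, and*
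$$16K\,\hat{\mathbf h}=\left(\mathbf a+\Big(\frac K{20}-\frac{\mathbb E S^2}{K}\Big)\mathbf g^*,\ \ \mathbf d,\ \ \mathbb E[S\mathbf y]\right).\tag{2}$$

*Proof.* When $g_1=1$, the nine possibilities for $(g_2+g_3,\,g_4+g_5)$ give the following values.

| $\boldsymbol\alpha\cdot\mathbf g$ | $-3$ | $-1$ | $1$ | $3$ | $5$ | $7$ | $9$ | $11$ | $13$ |
|---|---|---|---|---|---|---|---|---|---|
| $\mathbf a\cdot\mathbf g/K$ | $-6.3$ | $-2.9$ | $0.5$ | $6.3$ | $9.7$ | $13.1$ | $18.9$ | $22.3$ | $25.7$ |

The value $0.5$ occurs only at $\mathbf g^*$, and the case $g_1=-1$ is symmetric. Since $|D+V|\le1.5K$, for $\mathbf g\ne\pm\mathbf g^*$ we have $h=h_{\boldsymbol\alpha}(\mathbf g)$, and the linear form has absolute value at least $1.4K$. For $\mathbf g=\pm\mathbf g^*$ the linear form is $\pm K/2+V+D$. It has absolute value at least $\gamma$, and the same sign as $\pm K/2+S+D$. This proves the margin bound.

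Only $\mathbf g=\pm\mathbf g^*$, each of probability $1/32$, contribute to the Chow parameters of $\mathbf x$ and $\mathbf y$. Since $|S|\le K/2$, Lemma 2B gives
$$\begin{aligned}
16K\,\mathbb E[hx_j]&=\mathbb E[\phi_j(K/2+S)+\phi_j(K/2-S)]=d_j,\\
16K\,\mathbb E[h\mathbf y]&=\mathbb E[(\phi(K/2+S)-\phi(K/2-S))\,\mathbf y]=\mathbb E[S\mathbf y].
\end{aligned}$$
The assignments $\mathbf g\neq\pm\mathbf g^*$ contribute $\boldsymbol\alpha/8-\mathbf g^*/16$ to $\mathbb E[h\mathbf g]$. Adding the remaining two,
$$\begin{aligned}
16K\,\mathbb E[h\mathbf g]&=2K\boldsymbol\alpha-K\mathbf g^*+\mathbb E[\phi(K/2+S)+\phi(K/2-S)]\,\mathbf g^*\\
&=2K\boldsymbol\alpha-\left(K/4+\mathbb ES^2/K\right)\mathbf g^*,
\end{aligned}$$
which is the first block of (2). ∎

Thus $h$ is stable once $\mathbb ES^2$ is close to $K^2/20$ and $\mathbb E[S\mathbf y]$ is close to $\mathbf v$. We meet the first condition with two extra weights. The second concerns rounding errors, which we bound by an exponential sum in the manner of the Erdős–Turán inequality. For odd $N\geq1$ and $\mathbf u\in(\frac1N\mathbb Z)^m$, let
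$$\Delta(\mathbf u)=\sum_{0<\ell<N/2}\frac1\ell\sum_{j=1}^m\prod_{i\ne j}|\cos(2\pi\ell u_i)|.$$
In particular, $\Delta(\mathbf u)=0$ when $N=1$.

**Lemma 4.** *Let $N$ be odd, let $\mathbf u\in(\frac1N\mathbb Z)^m$, and let $K=2^k\ge2^{12}\max\{1,\|\mathbf u\|_1\}$. There are nonnegative $q_1,q_2\in\frac1N\mathbb Z$ with $q_1+q_2\le K/3$ such that $\mathbf w=(\mathbf a,\mathbf d,\mathbf u,q_1,q_2)$ has margin at least $1/(2N)$, and $h=h_{\mathbf w}$ satisfies*
$$\|16K\hat{\mathbf h}-\mathbf w\|_1\le\frac1{8N}+(m+7)\Delta(\mathbf u).$$

*Proof.* Regard $\rho(t)=t-[t]$ as a function on the cyclic group $\frac1N\mathbb Z/\mathbb Z$. Its mean is $0$. Let $\kappa\le1/4$ be the mean of $\rho^2$, and put
$$A=K^2/20-\|\mathbf u\|_2^2-\kappa>0.$$
Choose $q_1$ and then $q_2$ to be the largest multiples of $1/N$ with $q_1^2\le A$ and $q_2^2\le A-q_1^2$. Then $A-q_1^2\le2\sqrt A/N\le K/2$, and in the same way
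$$0\le A-q_1^2-q_2^2\le\sqrt{2K}/N.\tag{3}$$
The vector $\mathbf v=(\mathbf u,q_1,q_2)$ has $\|\mathbf v\|_1\le2^{-12}K+\sqrt{2A}\le K/3$. Since $N$ is odd, Lemma 3 applies with $\gamma=1/(2N)$.

Let $F$ be $\rho$ or $\rho^2$, and expand $F(t)=\sum_{|\ell|<N/2}F_\ell\,e^{2\pi\mathrm i\ell t}$. The total variation of $F$ around the cycle is at most $2$. Taking Fourier coefficients of $F(t+1/N)-F(t)$ therefore gives $|e^{2\pi\mathrm i\ell/N}-1|\,|F_\ell|\le2/N$. The first factor is at least $4|\ell|/N$, so $|F_\ell|\le1/(2|\ell|)$ for $\ell\ne0$.

By independence, $|\mathbb Ee^{2\pi\mathrm i\ell V}|$ and each of the $m+2$ quantities $|\mathbb E[y_re^{2\pi\mathrm i\ell V}]|$ are at most $\sum_{j\le m}\prod_{i\neq j}|\cos(2\pi\ell u_i)|$. Writing $\Delta=\Delta(\mathbf u)$, we obtain
$$|\mathbb E[y_r\rho(V)]|\le\Delta\quad\text{for all }r,\qquad|\mathbb E\rho(V)^2-\kappa|\le\Delta.$$
Since $S=V-\rho(V)$, the first bound gives $\|\mathbb E[S\mathbf y]-\mathbf v\|_1\le(m+2)\Delta$. Moreover,
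$$\mathbb ES^2=\|\mathbf v\|_2^2-2\sum_rv_r\,\mathbb E[y_r\rho(V)]+\mathbb E\rho(V)^2,$$
so (3) gives $|\mathbb ES^2-K^2/20|\le\sqrt{2K}/N+K\Delta$. The first block of (2) is therefore within $\ell_1$-distance
$$\frac{5\sqrt{2/K}}N+5\Delta\le\frac1{8N}+5\Delta$$
of $\mathbf a$. The second block is exactly $\mathbf d$, and adding the errors proves the lemma. ∎

### 3.2 Extending an Arbitrary Neuron

**Theorem 1.** *Let $f(\mathbf y)=\operatorname{sign}(\mathbf u\cdot\mathbf y-\theta)$, where $\mathbf 0\neq\mathbf u\in\mathbb Z^m$ and $\theta\in\mathbb Z$, and let $W=\|\mathbf u\|_1+|\theta|$. One can construct in polynomial time a stable neuron $h$, on the inputs of $f$ and at most $2\log_2W+34$ others, such that:*

A. *some assignment of the added inputs restricts $h$ to $f$; and*

B. *the Chow parameters of $h$ at the inputs of $f$ form a positive multiple of $\mathbf u$.*

*Proof.* Apply Lemma 4 with $N=1$ and with $K$ the least power of two that is at least $2^{12}W$. This adds $2k+8\le2\log_2W+34$ inputs, whose weights are computed with two integer square roots. The margin is at least $1/2$ and $\|16K\hat{\mathbf h}-\mathbf w\|_1\le1/8$, so $h$ is stable. Here $S=V$, so by (2) the Chow parameters at the inputs of $f$ are $\mathbf u/(16K)$.

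For A, set $\mathbf g=\mathbf g^*$, and set the inputs of weights $q_1,q_2$ to $-1$. Together they contribute an integer in $[0,K/2]$. Since $D$ takes every half-integer value in $(-K,K)$, the ladder can be set so that the added inputs contribute $\frac12-\theta$ in total. The restriction is $\operatorname{sign}(\mathbf u\cdot\mathbf y-\theta+\frac12)=f(\mathbf y)$. ∎

In voting terms, use $16K\hat{\mathbf h}$ as the weights. Any body of voters with positive integer weights summing to $W$ can then keep its weights and admit $O(\log W)$ new voters with rational weights, so that under simple majority every voter's Banzhaf power is exactly proportional to their weight.

For fixed $m$ the logarithm is necessary. If $\mathbf u$ has coprime entries and $h$ has $n$ inputs, property B makes $2^{n-1}\hat{\mathbf h}$ an integer multiple of $\mathbf u$ on the inputs of $f$. Hence $n>\log_2\|\mathbf u\|_\infty$.

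**Corollary 1.** *Given an integer vector $\mathbf w$, it is coNP-hard to decide whether $h_{\mathbf w}$ is stable, even if $\mathbf w$ is promised to have positive margin.*

*Proof.* Given positive integers $u_1,\ldots,u_m$, deciding whether $\mathbf u\cdot\mathbf y=0$ for some $\mathbf y\in\{\pm1\}^m$ is the NP-complete Partition problem (Karp, 1972). Take $h$ and $\mathbf w$ from the proof of Theorem 1, with $\theta=0$. Let $r=2k+8$, let $\mathbf b\in\mathbb Q^r$ be the added weights, and let $\boldsymbol\xi$ be the assignment found there, so that $\mathbf b\cdot\boldsymbol\xi=\frac12$.

Obtain $h'$ by replacing $\mathbf b$ with $\mathbf b-\boldsymbol\xi/(2r-2)$. At $\pm\boldsymbol\xi$, the added inputs now contribute $\mp1/(2r-2)$ instead of $\pm\frac12$. At any other assignment, their contribution changes by at most $(r-2)/(2r-2)<\frac12$. So the new weights have positive margin, and $h'$ differs from $h$ exactly at the points $(\pm\boldsymbol\xi,\mathbf y)$ with $\mathbf u\cdot\mathbf y=0$.

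Each Chow parameter therefore changes by at most $2^{2-r}=1/(64K^2)$, and
$$\|16K\hat{\mathbf h}'-\mathbf w\|_1\le\frac18+\frac{m+r}{4K}<\frac12.$$
Thus $Th'=h$. It follows that $h'$ is stable if and only if $h'=h$, that is, if and only if there is no partition. Clearing denominators makes the weights integers. ∎

### 3.3 Counting Stable Neurons

There are $2^{(1+o(1))n^2}$ neurons on $n$ inputs (Zuev, 1989). Integer weights in Lemma 4 already give $2^{\Omega(n^2)}$ stable ones, but each bit of precision then costs two ladder inputs. With random fractional weights the rounding errors nearly cancel, and a ladder with $O(\log n)$ inputs is enough.

**Theorem 2.** *The number $\mathcal N(n)$ of stable neurons on $n$ inputs satisfies*
$$(\pi/2)^{\,n^2-O(n\log n)}\le\mathcal N(n)\le2^{n^2}.$$

*Proof.* Distinct stable neurons correspond to distinct regions of the arrangement of the $2^{n-1}$ hyperplanes $\mathbf x^\perp$. Schläfli's classical bound on the number of regions is $2\sum_{i<n}\binom{2^{n-1}-1}{i}\le2^{n^2}$.

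For the lower bound, let $n$ be large and put $m=n-\lceil2\log_2n\rceil-34$. Let $K=2^k$ be the least power of two that is at least $2^{12}m$, so that $m+2k+8\le n$. By Bertrand's postulate there is an odd prime $N$ with
$$(\pi/2)^m/m^4\le N\le2(\pi/2)^m/m^4.$$

Choose $\mathbf u$ uniformly from $\{1/N,2/N,\ldots,1\}^m$. For $0<\ell<N/2$, the numbers $\ell u_i$ are independent and uniform in $\frac1N\mathbb Z/\mathbb Z$. The function $|\cos2\pi t|$ has integral $2/\pi$ and total variation $4$ on $[0,1]$, so $\mathbb E|\cos(2\pi\ell u_i)|\le2/\pi+4/N$. Therefore
$$\mathbb E_{\mathbf u}\Delta(\mathbf u)\le m(1+\ln N)\Big(\frac2\pi+\frac4N\Big)^{m-1}=O\big(m^2(2/\pi)^m\big)=O\Big(\frac1{m^2N}\Big).$$
By Markov's inequality, at least half of the vectors $\mathbf u$ satisfy $(m+7)\Delta(\mathbf u)\le1/(8N)$.

For each such $\mathbf u$, Lemma 4 gives a neuron with margin at least $1/(2N)$ and $\|16K\hat{\mathbf h}-\mathbf w\|_1\le1/(4N)$. This neuron is stable. It also determines $\mathbf u$, which is recovered by rounding the corresponding entries of $16K\hat{\mathbf h}$ to multiples of $1/N$. Padding with inputs of weight zero preserves stability. Hence
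$$\mathcal N(n)\ge N^m/2=(\pi/2)^{n^2-O(n\log n)}.\qquad∎$$

**Corollary 2.** *The robustness $R(\mathbf w)=\mathbb E|\mathbf w\cdot\mathbf x|$ has $2^{\Theta(n^2)}$ local maximizers on the unit sphere. Moreover, there is a stable neuron $h$ such that every integer vector $\mathbf w$ with $h=h_{\mathbf w}$ has $\|\mathbf w\|_\infty\ge(\pi/2)^{n-O(\log n)}$.*

*Proof.* The first claim follows from Theorem 2 and Lemma 1A. The second follows from Theorem 2 because at most $(2B+1)^n$ integer vectors have $\|\mathbf w\|_\infty\le B$. ∎

In the other direction, every stable neuron is realized by the integer vector $2^{n-1}\hat{\mathbf h}$. So the weights that stable neurons require are $2^{\Theta(n)}$ in the worst case, in contrast to the weights $0,\pm1$ for $p=1$.

## 4 Bounding the Number of Rounds

We now construct a neuron on which stabilization acts as a counter. In each round, four equal weights decrease by $\frac12$, and all other weights essentially stay in place. The small errors made in one round are erased by the sign function in the next.

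Let $K=2^k$ be large, and let $L=K^2/(K-1)$. The neuron has $4k+1$ inputs: a ladder of size $K$, a block numbered $0$ with four inputs, and blocks numbered $1,\ldots,k-2$ with two inputs each. Let $z_j$ be half the sum of the inputs in block $j$, and let
$$Z=\sum_{j=0}^{k-2}2^jz_j\in\mathbb Z.$$
For an integer $t\ge0$, define $\mathbf e^{(t)}$ by
$$e^{(t)}_0=-t-\tfrac18,\qquad e^{(t)}_1=-\tfrac{17}8,\qquad e^{(t)}_2=-\tfrac{11}8,\qquad e^{(t)}_j=-1-2^{-j}\quad(j\ge3).$$
Let $\mathbf w^{(t)}$ give the ladder its weights $\mathbf d$, and give each input of block $j$ the weight $(2^jL+e_j^{(t)})/2$. Its linear form is
$$LZ+\mathbf e^{(t)}\cdot\mathbf z+D.$$
For $1\le\ell\le k-2$, let $\boldsymbol\zeta^\ell=(-2,-1,\ldots,-1,1,0,\ldots,0)$, where the entry $-2$ is in position $0$ and the entry $1$ is in position $\ell$.

**Lemma 5.**

A. *$\Pr(Z=0)=2/L$, and $\Pr(Z=i)\le2/K$ for every $i$.*

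B. *If $y$ is an input of block $j$, then $\mathbb E[y\operatorname{sign}(Z)\mathbf 1_{Z\ne0}]=\frac2K\left(2^j-\frac1K\right)$.*

C. *$Z=0$ exactly when $\mathbf z$ is $\mathbf 0$ or some $\pm\boldsymbol\zeta^\ell$. Conditioned on $Z=0$, each of $\boldsymbol\zeta^\ell$ and $-\boldsymbol\zeta^\ell$ has probability $2^{-\ell-3}L/K$.*

*Proof.* Let $z'$ be half the sum of two of the inputs of block $0$. Then $Z-z'$ is independent of $z'$, and is the part $U+U'$ of a ladder of size $M=K/2$. It equals $i$ with probability $(M-|i|)_+/M^2$. Since $|z'|$ is $0$ or $1$ with equal probability, A follows.

For B, note that $\operatorname{sign}(Z)\mathbf 1_{Z\ne0}$ is the average of $\operatorname{sign}(Z+x_*/2)$ over an independent sign $x_*$. By symmetry we may assume that $y$ does not occur in $z'$. Formula (1), for size $M$ and $s=|z'|$, shows that the expectation is $\frac2M\left(2^{j-1}-\frac1{4M}\right)$, as claimed.

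For C, suppose that $Z=0$ and $\mathbf z\neq\mathbf 0$. The last nonzero entry of $\mathbf z$ is in some position $\ell\ge1$, and by symmetry we may take it to be $1$. We have
$$\sum_{j<\ell}2^jz_j\ge-2-\sum_{0<j<\ell}2^j=-2^\ell,$$
and equality forces $\mathbf z=\boldsymbol\zeta^\ell$. This vector has probability $\frac1{16}\cdot4^{-\ell}\cdot2^{-(k-2-\ell)}=2^{-\ell-2}/K$. Dividing by $2/L$ completes the proof. ∎

**Lemma 6.** *There is an absolute constant $C$ with the following property. If $B=2t+k+1$ is at most $K/2$ and $\|\mathbf w-\mathbf w^{(t)}\|_1<1/8$, then $h=h_{\mathbf w}$ satisfies*
$$\left\|\tfrac{KL}4\,\hat{\mathbf h}-\mathbf w^{(t+1)}\right\|_1\le CkB^2/K.$$
*Moreover, $h=\operatorname{sign}(2t-2+D)$ whenever $\mathbf z=\boldsymbol\zeta^1$.*

*Proof.* Put $\lambda=KL/4$ and $Q=\mathbf e^{(t)}\cdot\mathbf z$, so that $|Q|\le2t+k=B-1$. Direct substitution gives
$$\mathbf e^{(t)}\cdot\boldsymbol\zeta^\ell=\begin{cases}2t-\frac{15}8&\ell=1,\\ 2t+1&\ell=2,\\ 2t+\ell-3\cdot2^{-\ell}&\ell\ge3.\end{cases}$$
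These numbers are within $3/8$ of the integers
$$s_1=2t-2,\qquad s_2=2t+1,\qquad s_\ell=2t+\ell\quad(\ell\ge3).$$
On the event $Z=0$, let $S=[Q]$. By Lemma 5C, the linear form of $\mathbf w$ differs there from the half-integer $S+D$ by less than $\frac38+\frac18$. So $h=\operatorname{sign}(S+D)$ on this event, which proves the last assertion.

Let $f$ equal $\operatorname{sign}(S+D)$ when $Z=0$, and $\operatorname{sign}(Z)$ otherwise. At a point where $h\ne f$, we must have $|Z|=1$ and $|D|>K-B$. By Lemmas 2A and 5A, this has probability at most $4B^2/K^3$. Hence each entry of $\lambda(\hat{\mathbf h}-\hat{\mathbf f})$ is $O(B^2/K)$, and it suffices to compute $\lambda\hat{\mathbf f}$ to the same accuracy.

Note that $\lambda\Pr(Z=0)=K/2$. For a ladder input $x_j$, Lemma 2A gives
$$\lambda\,\mathbb E[fx_j]=\mathbb E[\phi_j(S)\mid Z=0]=d_j+O(B^2/K).$$
For an input $y$ of block $j$, Lemmas 5B and 2A give
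$$\begin{aligned}
2\lambda\,\mathbb E[fy]&=2^jL-L/K+2\,\mathbb E[y\,\phi(S)\mid Z=0]\\
&=2^jL-1+2\,\mathbb E[yS\mid Z=0]+O(B^2/K).
\end{aligned}\tag{4}$$
Conditioned on $\mathbf z=\boldsymbol\zeta^\ell$, the mean of $y$ is $-1$, $1$ or $0$ according as $j<\ell$, $j=\ell$ or $j>\ell$. Setting $s_0=0$, Lemma 5C therefore gives
$$2\,\mathbb E[yS\mid Z=0]=\frac L{2K}\Big(2^{-j}s_j-\sum_{\ell=j+1}^{k-2}2^{-\ell}s_\ell\Big).$$
Replacing $L/K$ by $1$ and extending the sum to infinity changes this by $O(B/K)$. Using $\sum_{\ell>j}\ell2^{-\ell}=(j+2)2^{-j}$, we find
$$2^{-j}s_j-\sum_{\ell>j}2^{-\ell}s_\ell=\begin{cases}-2t-\frac14&j=0,\\-\frac94&j=1,\\-\frac34&j=2,\\-2^{1-j}&j\ge3.\end{cases}$$
In each case, halving and subtracting $1$ gives exactly $e_j^{(t+1)}$. So (4) equals $2^jL+e^{(t+1)}_j+O(B^2/K)$. Summing the errors over the $4k+1$ inputs proves the lemma. ∎

**Theorem 3.** *The worst-case number of rounds until repeated $\ell_2$-stabilization stops changing a neuron on $n$ inputs is at least $\Omega(2^{n/8}/\sqrt n)$ and at most $4^n$.*

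*Proof.* The upper bound is Lemma 1B. For the lower bound, let $n$ be large, let $k=\lfloor(n-1)/4\rfloor$, and start from $h=h_{\mathbf w^{(0)}}$. Any remaining inputs get weight zero, which they keep in every round.

For a small enough absolute constant $c>0$, every $t\le c\sqrt{K/k}$ satisfies $B\le K/2$ and $CkB^2/K<1/8$. By Lemma 6 and induction, for each such $t$ the neuron $T^th$ has a weight vector at $\ell_1$-distance less than $1/8$ from $\mathbf w^{(t)}$. Its restriction to $\mathbf z=\boldsymbol\zeta^1$ is then $\operatorname{sign}(2t-2+D)$, so these neurons are all distinct. Finally, $\sqrt{K/k}=\Theta(2^{n/8}/\sqrt n)$. ∎

## 5 Discussion

We determined both the number of stable neurons and the worst-case number of rounds up to a constant factor in the exponent. The constants remain open. Asymptotically, $n^{-2}\log_2\mathcal N(n)$ lies between $\log_2(\pi/2)\approx0.651$ and $1$. The base $\pi/2$ comes from bounding an exponential sum term by term, and we do not claim that it is optimal. The corresponding constant for the number of rounds lies between $1/8$ and $2$.

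Our constructions use the fact that, for $p=2$, the new weights are linear in the Chow parameters. We do not know whether any other $p\in(1,\infty)$ has $2^{\Omega(n^2)}$ fixed points. Theorem 3 also concerns a designed neuron, and the number of rounds needed by random or trained neurons is a separate question.
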